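# Continuity correction and a boundary layer maximum principle for optimal control with a discretely observed exit time

Claude

*Autonomous unpublished manuscript*

**Abstract**: We consider a controlled diffusion that is stopped on leaving a smooth domain, and the problem obtained when the exit is checked only on a time grid of mesh $h$. The coefficients are bounded, Lipschitz in space and $\frac12$-Hölder in time. The terminal cost is Lipschitz and matches the smooth exit cost at the boundary. The noise is assumed nondegenerate only in the normal direction near the boundary. The control acts in continuous time and may enter the diffusion coefficient. We prove that, up to an error $O(h^{1/2+\gamma})$ in the optimal value, discrete observation is equivalent to an additional exit cost $\sqrt h\,g$, and we identify $g$. When the normal volatility is controlled, the classical correction is replaced by two nonlinear constants, which lie strictly outside the range given by constant volatilities. We also prove a maximum principle in a boundary layer of width $\sqrt h$. It implies that a control independent of the grid cannot be $o(\sqrt h)$-optimal if, with positive probability, it exits where $g\ne0$ and the normal volatility is controlled. An investment example illustrates the results.

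**Keywords**: stochastic optimal control; exit time; continuity correction; overshoot; maximum principle

**MSC2020**: 93E20; 60J60; 60G40

## 1 Introduction

Investment and production models are commonly written as a controlled stochastic differential equation
$$
X_s=x+\int_0^s b(t,X_t,u_t)\,dt+\int_0^s\sigma(t,X_t,u_t)\,dW_t. \tag{1.1}
$$
The activity often ends before the horizon $T$, for example when wealth is exhausted. Write $Z_s=(s,X_s)$, and suppose that the activity continues while $\varphi(Z_s)>0$. The cost functional is
$$
J(u)=\mathbb E\Big[\int_0^\tau f(Z_s,u_s)\,ds+\Psi(Z_\tau)+G(X_T)1_{\{\tau=T\}}\Big],\qquad \tau=\inf\{s:\varphi(Z_s)\le0\}\wedge T. \tag{1.2}
$$

Yang [14] treated a stopping time given in advance by moving it to the grid $t_i=ih$, $h=T/n$. That paper bounds the change in the optimal value by $Cn^{-1/2}$ and derives a maximum principle of Peng's type [11] for the grid problem. An exit time depends on the control, and the grid version of it that is determined by the states $X_{t_i}$ is
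$$
\tau^n=\min\{t_i:\varphi(Z_{t_i})\le0\}\wedge T. \tag{1.3}
$$
Let $J^n$ be (1.2) with $\tau^n$ in place of $\tau$, and set $V=\inf J$ and $V^n=\inf J^n$. We ask for the exact size of $V^n-V$, and whether the two problems have the same good controls at that accuracy.

Without control, the first question has a long history. Chernoff [3] and Siegmund [12] found the limiting mean overshoot of the Gaussian random walk,
$$
c_0=-\zeta(1/2)/\sqrt{2\pi}=0.5826\ldots.
$$
Broadie, Glasserman and Kou [2] turned it into a correction for barrier options. Howison and Steinberg [8] recovered this correction by matched asymptotics from a time-periodic inner problem. Gobet and Menozzi proved an $O(\sqrt h)$ bound for Itô processes [6]. They also proved an expansion with remainder $o(\sqrt h)$ for uniformly elliptic diffusions with $C^{1+\theta}$ coefficients and their Euler schemes [7], which is the closest result to ours. Discrete barriers under uncertain volatility were studied numerically in [5]. We know of no earlier expansion with controlled volatility.

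The difficulty is that the controller can react to the grid. Changing the volatility for a few periods near the boundary costs $O(h)$, but it changes the overshoot by an amount of order $\sqrt h$. It is therefore not enough to expand $J^n(u)$ for each fixed $u$. Moreover, the value function need not be smooth. Under Assumptions 2.1–2.3 we prove the following.

1. For some $\gamma>0$,
$$
V^n=\inf_u\Big\{J(u)+\sqrt h\,\mathbb E\big[g(Z_\tau)1_{\{\tau<T\}}\big]\Big\}+O(h^{1/2+\gamma}),\qquad g=\lambda^+\beta_-(a,A)-\lambda^-\beta_+(a,A).
$$
Here $\lambda$ is the normal derivative of the value function minus $\Psi$, the numbers $a\le A$ are the extreme normal volatilities at the boundary point, and $\beta_\pm$ are universal functions (Theorem 3.1).
2. Controls that are $o(\sqrt h)$-optimal satisfy an asymptotic maximum principle whose Hamiltonian oscillates with the grid (Theorem 4.2). No fixed control is $o(\sqrt h)$-optimal if it exits with positive probability where $\lambda\neq0$ and $a<A$ (Theorem 4.3).
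3. If $a<A$, then $0<\beta_-<c_0a$ and $c_0A<\beta_+\le\sqrt{\pi/2}\,A$. The last bound is sharp as $a\to0$ (Theorem 4.4).

We require the noise to be nondegenerate in the normal direction near the boundary. We also require $G$ to vanish at the boundary, which excludes digital payoffs. Only the observation of the exit is discretised: the state and the control evolve in continuous time.

Section 2 formulates the problem and constructs $\lambda$. Section 3 proves the expansion. Section 4 contains the maximum principle, the properties of $\beta_\pm$ and an example. Section 5 concludes.

## 2 The optimal control problem

Let $U$ be a nonempty closed subset of a Euclidean space. It need not be convex. We use the weak formulation. An admissible control at $z=(t,x)\in[0,T]\times\mathbb R^m$ consists of a filtered probability space satisfying the usual conditions, a $d$-dimensional Brownian motion $W$, and a progressively measurable $U$-valued process $u$. The state starts from $Z_t=z$, and (1.2)–(1.3) are then restricted to times $\ge t$. Set
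$$
\rho(z,z')=|t-t'|^{1/2}+|x-x'|,\qquad \mathcal L^u=\partial_t+b\cdot\nabla+\tfrac12\operatorname{tr}(\sigma\sigma^{\rm T}\nabla^2).
$$

**Assumption 2.1.** The functions $b,\sigma,f$ are bounded and Borel. They are Lipschitz in $z$ for the metric $\rho$, uniformly in $u$.

**Assumption 2.2.** The functions $\varphi,\Psi$ are of class $C^3$ in $(t,x)$, with bounded derivatives of orders one to three. The function $G$ is Lipschitz, and $|G|\le C\varphi^+(T,\cdot)$.

**Assumption 2.3.** There are $\kappa,r_0>0$ such that $\nu=\sigma^{\rm T}\varphi_x$ satisfies $|\nu(z,u)|\ge\kappa$ for all $u\in U$ whenever $|\varphi(z)|\le r_0$.

These assumptions hold throughout. With $\mu=\mathcal L^u\varphi$, we have $d\varphi(Z)=\mu\,ds+\nu\cdot dW$. Let $K\ge\kappa$ bound $|\mu|$ and $|\nu|$, and set
$$
\varepsilon=\sqrt h,\qquad \alpha=\frac{\kappa^2}{4K^2}\le\frac14,\qquad \Gamma=\{(t,x):t<T,\ \varphi(t,x)=0\}.
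$$
Constants $C$, and those implied by $O(\cdot)$, depend only on $T$ and the bounds in the assumptions. We always take $n$ large.

In the strip $|\varphi|\le r_0$, the gradient $\varphi_x$ is bounded away from zero. Following $\varphi_x/|\varphi_x|^2$ at a fixed time, we can change $\varphi$ by $r$ within the strip while moving at most $Cr$. Let $\pi(z)$ be the point of $\{\varphi=0\}$ reached from $z$ in this way.

The function $F=f+\mathcal L^u\Psi$ is bounded and $\rho$-Lipschitz, and so are $\mu$ and $\nu$. By Itô's formula, the value at $z$ equals $\Psi(z)+v(z)$, where
$$
v(z)=\inf_u j(z,u),\qquad j(z,u)=\mathbb E\Big[\int_t^\tau F(Z_s,u_s)\,ds+G(X_T)1_{\{\tau=T\}}\Big].
$$
Define $v^n$ in the same way with $\tau^n$.

We use the dynamic programming principle for Borel costs in the weak formulation, which follows from conditioning and measurable pasting [4]. Put $S_\theta=\int_t^\theta F\,ds+v(Z_\theta)$. For every control and all stopping times $t\le\theta\le\theta'\le\tau$,
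$$
v(z)\le\mathbb ES_\theta\le\mathbb ES_{\theta'}\le j(z,u). \tag{2.1}
$$
In particular $v(z)=\inf_u\mathbb ES_\theta$, where $\theta$ may depend on the control. The same principle holds for $v^n$ and for the other value functions below, each up to its own terminal time.

We record two elementary estimates. Let $r_1=\min\{1,r_0,\kappa^2/(2K)\}$ and $0<y=\varphi(z)\le r\le r_1$. If $Y=\varphi(Z)$ stays in $[0,r]$ up to a stopping time $\theta\le T$, then $Y(r-Y)$ has drift at most $-\kappa^2/2$ until $\theta$. Hence
$$
\mathbb E(\theta-t)+|\mathbb E\varphi(Z_\theta)-y|+\mathbb E\rho(Z_\theta,z)^2\le Cyr. \tag{2.2}
$$
Next, call a continuous martingale $M$ *regular* if $\kappa^2ds\le d\langle M\rangle\le K^2ds$. Bounds on the second and fourth moments show that $(M_{s+\delta}-M_s)^-$ has conditional mean of order $\sqrt\delta$. The Paley–Zygmund inequality then gives $c_1=c_1(\kappa,K)\in(0,1)$ such that
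$$
\mathbb P\big(M_{s+\delta}-M_s\le-c_1\sqrt\delta\mid\mathcal F_s\big)\ge c_1. \tag{2.3}
$$

The first lemma uses a Gaussian supersolution of a kind familiar from fully nonlinear equations; see [1].

**Lemma 2.4.** *For every control at $z$, every $s\in[t,T]$ and every $\eta>0$,*
$$
\mathbb P(|\varphi(Z_s)|\le\eta)\le C\eta^{2\alpha}\big(s-t+\varphi(z)^2\big)^{-\alpha}.
$$
*The same bound holds for a regular martingale in place of $\varphi(Z)$, for all $s\ge t$.*

**Proof:** Let $\Lambda(q,y)=q^{-\alpha}\exp(-y^2/(4K^2q))$. Evaluate it at $y=\varphi(Z)$, with $q$ equal to $\eta^2$ plus the time remaining until $s$. By Itô's formula, the drift is at most
$$
\Lambda\Big[\frac{\kappa^2-|\nu|^2}{4K^2q}-\frac{y^2}{16K^2q^2}+\frac{\mu^2}{K^2}\Big].
$$
The bracket is at most $1$ in the strip. Outside the strip $|y|>r_0$, so it is at most $C$. For a regular martingale it is nonpositive. Thus $\mathbb E\Lambda(\eta^2,\varphi(Z_s))\le C\Lambda(s-t+\eta^2,\varphi(z))$. The result follows from Markov's inequality and $\Lambda(q,y)\le C(q+y^2)^{-\alpha}$. $\square$

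**Lemma 2.5.** *We have $|v|\le C\varphi^+$, $\ |v(z)-v(z')|\le C\rho(z,z')$ and $|v^n-v|\le C\varepsilon$.*

**Proof:** Clearly $|v|+|v^n|\le C(1+\varphi^+)$, and $v=0$ on $\{\varphi\le0\}$. If $0<\varphi(z)<r_1$, stop when $\varphi(Z)$ leaves $(0,r_1)$, or at $T$. At that time $|v|\le C\varphi$, so (2.1) and (2.2) give the first estimate.

Start $Z,Z'$ from $z,z'$, where $t\le t'$. Index both by elapsed time and drive them by the same $(W,u)$. By Gronwall's inequality, $\rho^*=\sup\rho(Z,Z')$ satisfies $\|\rho^*\|_2\le C\rho(z,z')$. For an elapsed stopping time $\theta$ not exceeding either terminal time, (2.1) gives
$$
|v(z)-v(z')|\le\sup_u\mathbb E\big[C\rho^*\theta+|v(Z_\theta)-v(Z'_\theta)|\big]. \tag{2.4}
$$
Stop at the first of the two terminal times. If one process is in $\{\varphi\le0\}$, the first estimate gives
$$
|v(Z_\theta)-v(Z'_\theta)|\le C|\varphi(Z_\theta)-\varphi(Z'_\theta)|\le C\rho^*. \tag{2.5}
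$$
Otherwise $Z'$ has reached time $T$, and we use $|v(T-\delta,x)-G(x)|\le C\sqrt\delta$. This bound holds because $G$ is Lipschitz and $|G(X_T)|1_{\{\tau<T\}}\le C|\varphi(Z_T)-\varphi(Z_\tau)|$. The second estimate follows.

Let $K_n=\sup_{\{\varphi\le0\}}|v^n|<\infty$. Dynamic programming at $\tau\le\tau^n$ gives $|v^n-v|\le K_n$ everywhere. Suppose that $\varphi(z)\le0$, and let $t_i$ be the first grid point with $t_i\ge t$. Under every control,
$$
\mathbb P(\varphi(Z_{t_i})\le0)\ge c_1/2.
$$
If $\varphi(z)\le-r_0/2$, this follows from Chebyshev's inequality. Otherwise the process leaves the strip before $t_i$ with probability $O(h)$. We then apply (2.3) to its martingale part, continued as a regular martingale after leaving the strip, and note that $K\delta\le c_1\sqrt\delta$ for $\delta\le h$. Dynamic programming at $t_i$ now gives
$$
|v^n(z)|\le Ch+\sup_u\mathbb E\big[(C\varphi(Z_{t_i})+K_n)1_{\{\varphi(Z_{t_i})>0\}}\big]\le C\varepsilon+(1-c_1/2)K_n.
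$$
Therefore $K_n\le C\varepsilon$. $\square$

**Lemma 2.6.** *There is a bounded function $\lambda$ on $\Gamma$ with the following property. If $0<\ell\le r_1$, $z_0=(t_0,x_0)\in\Gamma$ and $t_0\le T-4\ell^2$, then for all $z$,*
$$
|v(z)-\lambda(z_0)\varphi^+(z)|\le C\varphi^+(z)\big(\rho(z,z_0)/\ell\big)^{1/2}. \tag{2.6}
$$
*Moreover, $|\lambda(z_1)-\lambda(z_0)|\le C(\rho(z_1,z_0)/\ell)^{1/2}$ for all $z_1\in\Gamma$.*

**Proof:** We first show that if $\varphi(z)=\varphi(z')=r\in(0,\ell]$ and $t,t'\le T-\ell^2$, then
$$
|v(z)-v(z')|\le C\rho(z,z')(r/\ell)^{1/2}. \tag{2.7}
$$
Use (2.4), stopping when $\varphi(Z)$ reaches $0$ or $\ell$, when $\varphi(Z')$ reaches $0$, or after elapsed time $\ell^2$. By (2.2), $\mathbb E\theta\le Cr\ell$, and the event that both processes are still in $\{\varphi>0\}$ has probability at most $Cr/\ell$. By Lemma 2.5 and the Cauchy–Schwarz inequality, this event contributes at most $C\rho(z,z')(r/\ell)^{1/2}$. On its complement we use the first inequality in (2.5). Since $\varphi(z)=\varphi(z')$, the Burkholder–Davis–Gundy inequality gives
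$$
\mathbb E\big[\rho^*\theta+|\varphi(Z_\theta)-\varphi(Z'_\theta)|\big]\le C\,\mathbb E[\rho^*\sqrt\theta]\le C\rho(z,z')(r\ell)^{1/2}.
$$
This proves (2.7).

For $r\le\ell$, let $Q_r=\{z:\rho(z,z_0)\le r,\ 0<\varphi(z)\le r\}$. Choose $z_r$ at time $t_0$ with $\varphi(z_r)=r$ and $\rho(z_r,z_0)\le Cr$. Start from $z\in Q_r$ and put $y=\varphi(z)$. Let $\theta$ be the minimum of $t+\ell^2$ and the exit time of $\varphi(Z)$ from $(0,r)$, and let $B=\{\varphi(Z_\theta)=r\}$. By (2.2),
$$
\mathbb P(\theta=t+\ell^2)\le \frac{Cyr}{\ell^2},\qquad r\,\mathbb P(B)=y+O\Big(yr+\frac{yr^2}{\ell^2}\Big),\qquad \mathbb E[1_B\,\rho(Z_\theta,z_r)]\le Cy.
$$
On $B$, compare $v(Z_\theta)$ with $v(z_r)$ by (2.7). Off $B$, use $|v|\le C\varphi^+$. Then (2.1) yields
$$
v(z)=\frac yr\,v(z_r)+O\big(y(r/\ell)^{1/2}\big).
$$
Thus $v/\varphi$ oscillates by at most $C(r/\ell)^{1/2}$ on $Q_r$, and it has a limit $\lambda(z_0)$ at $z_0$. For $\varphi(z)>0$, take $r=\max\{\rho(z,z_0),\varphi(z)\}\le C\rho(z,z_0)$ to obtain (2.6). If this $r$ exceeds $\ell$, then (2.6) follows from $|v|\le C\varphi^+$. Finally, divide (2.6) by $\varphi(z)$ and let $z\to z_1$. $\square$

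**Remark 2.7.** For uniformly parabolic equations, boundary differentiability goes back to Krylov [9]. Interior regularity under nondegeneracy in the normal direction is studied in [16]. We need no interior regularity beyond Lemma 2.5.

## 3 Continuity correction

We first introduce the problem seen at distance $\varepsilon$ from the boundary. It is a controlled counterpart of the inner problem in [8]. For $0<a\le A$, let $\mathcal M(a,A;t,y)$ be the class of continuous martingales $(M_s)_{s\ge t}$, on arbitrary filtered spaces, with $M_t=y$ and $a^2ds\le d\langle M\rangle\le A^2ds$. Set
$$
N=\min\{k\in\mathbb Z:k\ge t,\ M_k\le0\},\qquad \xi=-M_N,
$$
and, optimising over this class,
$$
w_-(t,y)=\inf_M\mathbb E\xi,\qquad w_+(t,y)=\sup_M\mathbb E\xi,\qquad \beta_\pm(a,A)=\lim_{y\to\infty}w_\pm(t,y).
$$
The functions $w_\pm$ have period one in $t$. Lemma 3.2 shows that the limits exist and do not depend on $t$.

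For $z\in\Gamma$, take the parameters $a(z)=\inf_u|\nu(z,u)|$ and $A(z)=\sup_u|\nu(z,u)|$. They are $\rho$-Lipschitz and lie in $[\kappa,K]$. Define
$$
\chi(z;t,y)=\lambda^+(z)w_-(t,y)-\lambda^-(z)w_+(t,y)=\inf_M\lambda(z)\,\mathbb E\xi,
$$
$$
g(z)=\lambda^+(z)\,\beta_-(a(z),A(z))-\lambda^-(z)\,\beta_+(a(z),A(z)),\qquad I(u)=\mathbb E\big[g(Z_\tau)1_{\{\tau<T\}}\big].
$$

Our main result is the following.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold. There is $\gamma>0$, depending only on $K/\kappa$, such that for all large $n$ and every initial point $(0,x)$ with $\varphi(0,x)\ge h^{1/4}$,*
$$
\Big|V^n-\inf_u\big\{J(u)+\sqrt h\,I(u)\big\}\Big|\le Ch^{1/2+\gamma}. \tag{3.1}
$$
*Consequently, for every $x$ with $\varphi(0,x)>0$,*
$$
\lim_{n\to\infty}\frac{V^n-V}{\sqrt h}=\lim_{\eta\downarrow0}\ \inf\{I(u):J(u)\le V+\eta\}. \tag{3.2}
$$

Neither existence nor uniqueness of an optimal control is assumed. The proof uses three lemmas. In the first two, $\kappa\le a\le A\le K$. They involve no other data, so they cover every pair $0<a\le A$. Put $c_*=\sqrt{\pi/2}$.

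**Lemma 3.2.** *Let $M\in\mathcal M(a,A;t,y)$ with $y\ge0$.*

*(a) For $L\ge1$, $\ \mathbb P(N>t+L)\le C(1+y)^{1/2}L^{-1/4}$.*

*(b) For every stopping time $\theta\le N$, $\ \mathbb E[\xi\mid\mathcal F_\theta]\le c_*A$ on $\{M_\theta\ge0\}$.*

*(c) The functions $w_\pm$ are continuous on $\mathbb R\times(0,\infty)$, and the limits $\beta_\pm$ exist. For every $y>0$,*
$$
\min_tw_\pm(t,y)\le\beta_\pm\le\max_tw_\pm(t,y),\qquad |w_\pm(t,y)-\beta_\pm|\le C/y.
$$

**Proof:** (a) By time change, the time needed to reach zero from $y$ exceeds $L$ with probability at most $y/(a\sqrt L)$. Its moment of order $1/4$ is therefore at most $C\sqrt y$. Starting from a zero of $M$, form a cycle by waiting until the next integer and then, if $M>0$ there, until the next zero. By (2.3), each cycle reaches $N$ with conditional probability at least $c_1$. The conditional moment of order $1/4$ of its length is bounded. Summing over cycles gives $\mathbb E(N-t)^{1/4}\le C(1+\sqrt y)$.

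(b) By scaling, let $A=1$. Let $\Phi$ be the standard normal distribution function, and for $0<q\le1$ set
$$
\psi(q,y)=\begin{cases}c_*,&y\ge0,\\ -y+2c_*\Phi(y/\sqrt q),&y<0.\end{cases}
$$
This function is continuous and nonnegative. On $y<0$ it satisfies $\psi_q=\frac12\psi_{yy}\ge0$, and
$$
\psi_y(q,0-)=q^{-1/2}-1\ge0=\psi_y(q,0+).
$$
Let $q$ be the time remaining until the next integer $k$. By the Itô–Tanaka formula, $\psi(q,M)$ is a supermartingale during that period. As $q\to0$, it tends to $c_*$ if $M_k>0$ and to $-M_k$ if $M_k<0$. Fatou's lemma and induction over periods prove (b).

(c) Write $w$ for either function. We use reflection coupling [10]. Given $M$ starting at $y>0$, and $y'>0$, let $M'=y+y'-M$ until the two processes meet and $M'=M$ afterwards. They have the same quadratic variation. Their overshoots agree unless one of them reaches zero before they meet, which has probability $|y-y'|/(y+y')$. By (b) and symmetry,
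$$
|w(t,y)-w(t,y')|\le c_*A\,\frac{|y-y'|}{y+y'}.
$$
For $t\le t'\le t+1$, let $\theta$ be the minimum of $t'$ and the first zero of $M$. The last bound and (b) give $|w(\theta,M_\theta)-w(t',y)|\le c_*A|M_\theta-y|/y$. By dynamic programming,
$$
|w(t,y)-w(t',y)|\le c_*A^2\sqrt{t'-t}\,/y.
$$
Thus $w$ is continuous, and the range of $w(\cdot,y)$ is a compact interval of length at most $C/y$. Dynamic programming at the hitting time of a lower level shows that these intervals decrease as $y$ increases. Their common point is $\beta_\pm$. $\square$

For a continuous process $Y$ on $[t,L]$, let $N(Y)$ be the first integer in $[t,L]$ at which $Y\le0$, with $N(Y)=\infty$ if there is none. Set $\xi_L(Y)=-Y_{N(Y)}1_{\{N(Y)\le L\}}$.

**Lemma 3.3.** *Let $t\in[0,1)$, let $L\ge2$ be an integer, let $1/L\le y\le L^{1/4}$, and let $M\in\mathcal M(a,A;t,y)$.*

*(a) If $Y$ is any continuous process on the same probability space with $\|\sup_{[t,L]}|Y-M|\|_2\le\Delta\le1$, then*
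$$
\mathbb E|\xi_L(Y)-\xi|+\mathbb P(N(Y)>L)\le C\big(L^{-1/8}+L^2\Delta^{\alpha/2}\big).
$$

*(b) In the norm used in (a), $M$ is a limit of martingales starting at $y$, each in its own filtration, whose volatility takes only the values $a$ and $A$.*

*(c) The functions $\beta_\pm$ are Hölder continuous in $(a,A)$ with exponent $\alpha/64$. The functions $w_\pm$ are continuous in $(a,A)$, uniformly in $t$ and locally uniformly in $y>0$.*

**Proof:** (a) Lemma 3.2 gives $\mathbb P(N>L)+\mathbb E[\xi;N>L]\le CL^{-1/8}$. Let $B$ be the event that $\sup|Y-M|>\sqrt\Delta$, or that $|M_k|\le\sqrt\Delta$ for some integer $k\in[t,L]$. By Lemma 2.4,
$$
\mathbb P(B)\le CL^{1+2\alpha}\Delta^\alpha.
$$
Off $B$, the two processes have the same signs at these integers, so $|\xi_L(Y)-\xi_L(M)|\le\sqrt\Delta$. Both truncated overshoots have $L^2$ norm at most $C\sqrt L$. The Cauchy–Schwarz inequality on $B$ completes the estimate.

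(b) Write $M=y+\widetilde W\circ\langle M\rangle$, where $\widetilde W$ is a Brownian motion in the time-changed filtration. The inverse $\mathcal C$ of $\langle M\rangle$ is adapted to that filtration and has slope in $[A^{-2},a^{-2}]$. Define $\mathcal C^\delta$ by $\mathcal C^\delta(0)=t$ and the following rule. Its slope on $[i\delta,(i+1)\delta)$ is $a^{-2}$ if $\mathcal C^\delta(i\delta)<\mathcal C(i\delta)$, and $A^{-2}$ otherwise. Then $\mathcal C^\delta$ is adapted, and $|\mathcal C^\delta-\mathcal C|\le\delta/a^2$ by induction. The martingales $y+\widetilde W\circ(\mathcal C^\delta)^{-1}$ have volatility in $\{a,A\}$. They converge to $M$ by path continuity and dominated convergence.

(c) Let $(a',A')$ be another pair, and put $\eta=|a-a'|+|A-A'|$. Projecting the volatility of $M$ onto $[a',A']$ gives a member of $\mathcal M(a',A';t,y)$ within distance $2\eta\sqrt L$ of $M$. By (a) and symmetry, the corresponding values $w_\pm(t,y)$ differ by at most $C(L^{-1/8}+L^3\eta^{\alpha/2})$. For small $\eta$, choose $L=\lceil\eta^{-\alpha/8}\rceil$. This proves the assertion about $w_\pm$. Taking $y=L^{1/4}$ and using Lemma 3.2(c) proves the assertion about $\beta_\pm$. $\square$

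From now on,
$$
L=\lceil\varepsilon^{-\alpha/8}\rceil,\qquad \ell=1/L.
$$
In particular, $\varepsilon^{\alpha/2}\le CL^{-4}$ and $\varepsilon\le CL^{-32}$.

**Lemma 3.4.** *Let $z=(t,x)$ satisfy $t\le T-4\ell^2$ and $y=\varphi(z)/\varepsilon\in[1/L,L^{1/4}]$. Put $z_0=\pi(z)$. Then*
$$
v^n(z)=\lambda(z_0)\varphi(z)+\varepsilon\,\chi(z_0;t/h,y)+O(\varepsilon L^{-1/8}).
$$

**Proof:** Write $t/h=i+s_0$, with $i$ an integer and $s_0\in[0,1)$. Let $t^*=(i+L)h$, which is less than $T$. For a control at $z$, put
$$
Y_s=\varepsilon^{-1}\varphi(Z_{(i+s)h})\quad(s_0\le s\le L),\qquad \theta=\tau^n\wedge t^*.
$$
Since the coefficients are bounded, $\|\sup_{[t,t^*]}\rho(Z,z_0)\|_2\le C\varepsilon\sqrt L$.

On $\{N(Y)\le L\}$ we have $v^n(Z_\theta)=0$. On the complement, Lemmas 2.5 and 2.6 give
$$
v^n(Z_\theta)=\varepsilon\lambda(z_0)Y_L+O(\varepsilon)+O\big(\rho(Z_{t^*},z_0)^{3/2}L^{1/2}\big).
$$
The drift of $Y$ is at most $K\varepsilon$ in absolute value. Optional stopping therefore gives
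$$
\mathbb E[Y_L;N(Y)>L]=y+\mathbb E\xi_L(Y)+O(\varepsilon L).
$$
The running cost is $O(Lh)$. Hence
$$
\mathbb E\Big[\int_t^\theta F\,ds+v^n(Z_\theta)\Big]=\varepsilon\lambda(z_0)\big(y+\mathbb E\xi_L(Y)\big)+\varepsilon\,O\big(\mathbb P(N(Y)>L)+\varepsilon^{1/2}L^{5/4}\big). \tag{3.3}
$$

Freeze the coefficient at $z_0$, and set
$$
M^u_s=y+\varepsilon^{-1}\int_t^{(i+s)h}\nu(z_0,u)\cdot dW.
$$
Then $M^u$ belongs to $\mathcal M=\mathcal M(a(z_0),A(z_0);s_0,y)$, and $\|\sup|Y-M^u|\|_2\le C\varepsilon L$. By Lemma 3.3(a), the right side of (3.3) equals
$$
\varepsilon\lambda(z_0)(y+\mathbb E\xi)+O(\varepsilon L^{-1/8}), \tag{3.4}
$$
where $\xi$ is the overshoot of $M^u$. Taking the infimum over controls proves the lower bound.

Conversely, let $M\in\mathcal M$. By Lemma 3.3(b), it is within $\varepsilon$ of a martingale $y+\int\varsigma\,d\widetilde W^1$ with $\varsigma\in\{a(z_0),A(z_0)\}$. Complete $\widetilde W^1$ to a $d$-dimensional Brownian motion $\widetilde W$. Choose $u_-,u_+\in U$ such that $|\nu(z_0,u_-)|$ and $|\nu(z_0,u_+)|$ are within $\varepsilon$ of $a(z_0)$ and $A(z_0)$, respectively. Use $u_-$ when $\varsigma=a(z_0)$, and $u_+$ otherwise.

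Let $\mathcal O(u)$ be an orthogonal matrix with first column $\nu(z_0,u)/|\nu(z_0,u)|$. Drive the state by the Brownian motion $\int\mathcal O(u)\,d\widetilde W$, scaled back to the original time. For this control, $M^u=y+\int|\nu(z_0,u)|\,d\widetilde W^1$, so $\|\sup|Y-M|\|_2\le C\varepsilon L$. Thus (3.4) also holds with the overshoot of the given $M$. This proves the upper bound. $\square$

**Proof of Theorem 3.1.** Let $\hat v^n(z)=\inf_u\{j(z,u)+\varepsilon I(u)\}$ on $\{\varphi\ge0\}$, and put $y_n=\varepsilon L^{1/4}$. We first compare $v^n$ and $\hat v^n$ at a point $z$ with $\varphi(z)=y_n$ and $t\le T-4\ell^2$. With $z_0=\pi(z)$, Lemmas 3.4, 3.2(c) and 2.6 give
$$
v^n(z)=v(z)+\varepsilon g(z_0)+O(\varepsilon L^{-1/8}). \tag{3.5}
$$
On the other hand,
$$
|\hat v^n(z)-v(z)-\varepsilon g(z_0)|\le\varepsilon\sup_u\mathbb E\big|g(Z_\tau)1_{\{\tau<T\}}-g(z_0)\big|. \tag{3.6}
$$
Let $\theta$ be the minimum of $t+\ell^2$ and the exit time of $\varphi(Z)$ from $(0,\varepsilon L)$. By (2.2), we have $\theta=\tau<T$ outside an event of probability $O(L^{-3/4})$, and $\mathbb E\rho(Z_\theta,z_0)\le C\varepsilon L$. By Lemmas 2.6 and 3.3(c),
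$$
|g(z_1)-g(z_0)|\le C\big(\rho(z_1,z_0)/\ell\big)^{\alpha/64},\qquad z_1\in\Gamma.
$$
The supremum in (3.6) is therefore at most $CL^{-3/4}+C(\varepsilon L^2)^{\alpha/64}$. Together with (3.5), this gives
$$
|v^n(z)-\hat v^n(z)|\le C\varepsilon^{1+\alpha/128}. \tag{3.7}
$$

Now start from $(0,x)$, where $\varphi(0,x)\ge h^{1/4}\ge y_n$. Let $\theta=\inf\{s:\varphi(Z_s)\le y_n\}\wedge T$. Dynamic programming for the two problems gives
$$
|v^n-\hat v^n|(0,x)\le\sup_u\mathbb E|v^n-\hat v^n|(Z_\theta).
$$
If $\theta=T$, both functions equal $G$. If $\theta\le T-4\ell^2$, we apply (3.7). On the remaining event the difference is $O(\varepsilon)$, by Lemma 2.5. On that event, either $|\varphi(Z_T)|\le2\sqrt\ell$, or $\varphi(Z)$ moves by more than $\sqrt\ell$ during the last $4\ell^2$ units of time. By Lemma 2.4 and Doob's inequality, its probability is at most $C\ell^\alpha\le C\varepsilon^{\alpha^2/8}$. This proves (3.1) with $2\gamma=\min\{\alpha/128,\alpha^2/8\}$.

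Finally, let $I_\eta=\inf\{I(u):J(u)\le V+\eta\}$ and $\hat V^n=\inf_u\{J(u)+\varepsilon I(u)\}$. Since $I$ is bounded, only controls with $J\le V+C\varepsilon$ matter in the last infimum. Thus, for every $\eta>0$,
$$
I_{C\varepsilon}\le\frac{\hat V^n-V}{\varepsilon}\le\frac\eta\varepsilon+I_\eta.
$$
Let $\eta\downarrow0$ and then $n\to\infty$ to obtain (3.2). $\square$

## 4 Maximum principle in the boundary layer

We now study the controls that achieve the correction. We use the interior Evans–Krylov theorem for viscosity solutions [13]. It states that a bounded continuous viscosity solution of $w_t+\mathcal G(w_{yy})=0$, with $\mathcal G(0)=0$ and $\mathcal G$ uniformly elliptic and convex or concave, is of class $C^{1,2}$. The local Hölder norms of its derivatives are bounded in terms of $\sup|w|$ and the ellipticity constants.

**Lemma 4.1.** *On $\mathbb R\times(0,\infty)$, the functions $w_\pm$ are classical solutions of*
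$$
\partial_tw_++\tfrac12\max_{a\le\varsigma\le A}\varsigma^2\partial_{yy}w_+=0,\qquad \partial_tw_-+\tfrac12\min_{a\le\varsigma\le A}\varsigma^2\partial_{yy}w_-=0. \tag{4.1}
$$
*The derivatives $\partial_{yy}w_\pm$ are jointly continuous in $(t,y,a,A)$. For each of the two functions, there is $y_0>0$ such that $\partial_{yy}w_\pm(\cdot,y_0)$ takes both signs.*

**Proof:** Continuity and dynamic programming imply (4.1) in the viscosity sense [15]. The theorem just quoted gives the regularity. Joint continuity follows from its uniform bounds, Lemma 3.3(c) and the Arzelà–Ascoli theorem.

Write $w$ for either function, and suppose that $w(\cdot,y)$ is constant for every $y>0$. By Lemma 3.2(c), $w$ then equals a single constant $\beta$ on $y>0$. Starting from $(0,c_1/2)$ and using (2.3), we get $\beta\ge c_1^2/2$. Starting from $(1-\delta,\delta)$ with $\delta<c_1^2$, dynamic programming at time $1$ and (2.3) give
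$$
\beta\le A\sqrt\delta+(1-c_1)\beta.
$$
This is impossible for small $\delta$. Hence some $w(\cdot,y_0)$ is nonconstant. It is periodic, so its derivative takes both signs. By (4.1), so does $\partial_{yy}w(\cdot,y_0)$. $\square$

For $z\in\Gamma$, define the second-order adjoint and the Hamiltonian of the layer by
$$
P(z;t,y)=-\partial_{yy}\chi(z;t,y),\qquad H(z;t,y,u)=\tfrac12|\sigma(z,u)^{\rm T}\varphi_x(z)|^2P(z;t,y).
$$
This is the analogue of the second-order term in Peng's condition, with the matrix $\varepsilon^{-1}P\varphi_x\varphi_x^{\rm T}$ in the role of the adjoint process. By (4.1), the defect in the maximum condition is
$$
D(z;t,y,u):=\sup_{u'\in U}H(z;t,y,u')-H(z;t,y,u)=\partial_t\chi+\tfrac12|\nu(z,u)|^2\partial_{yy}\chi. \tag{4.2}
$$

Fix an initial point with $\varphi(0,x)>0$, and let $R>1$. Call a pair of stopping times $\theta\le\theta'\le\tau$ an *$R$-window* if, on $\{\theta<\theta'\}$,
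$$
\theta'\le\min\{\theta+Rh,\ T-1/R\},\qquad \varepsilon/R\le\varphi(Z_s)\le R\varepsilon\quad\text{for }s\in[\theta,\theta'].
$$

**Theorem 4.2.** *Let Assumptions 2.1–2.3 hold. For each $R>1$ there is a sequence $e_n\to0$ such that, for every control and every $R$-window,*
$$
\mathbb E\Big[\frac1h\int_\theta^{\theta'}D\Big(\pi(Z_\theta);\frac sh,\frac{\varphi(Z_s)}{\sqrt h},u_s\Big)ds\Big]\le\frac{J^n(u)-V^n}{\sqrt h}+e_n. \tag{4.3}
$$
*In particular, if $J^n(u^n)=V^n+o(\sqrt h)$, then $u^n$ maximises $H$ asymptotically, in the sense that the left side tends to zero uniformly over $R$-windows.*

**Proof:** Work on $\{\theta<\theta'\}$. Put $z_0=\pi(Z_\theta)$, $Y_s=\varphi(Z_s)/\varepsilon$ and
$$
\Theta(t,y)=\lambda(z_0)y+\chi(z_0;t,y).
$$
For large $n$, Lemma 3.4 applies at both $Z_\theta$ and $Z_{\theta'}$. The distance $\rho(\pi(Z_{\theta'}),z_0)$ has mean at most $C_R\varepsilon$. On the part of $\Gamma$ up to time $T-1/R$, the functions $\lambda$ and $\chi$ are bounded and uniformly continuous in $z$, uniformly in the phase and in $y\in[1/R,R]$. Therefore, at $s=\theta$ and $s=\theta'$,
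$$
v^n(Z_s)=\varepsilon\Theta(s/h,Y_s)+o(\varepsilon)
$$
in $L^1$, uniformly over controls and windows.

By Itô's formula, the drift of $\varepsilon\Theta(s/h,Y_s)$ is
$$
\varepsilon^{-1}\big(\partial_t\chi+\tfrac12|\nu(Z_s,u_s)|^2\partial_{yy}\chi\big)+\mu\,\partial_y\Theta.
$$
All these derivatives are bounded in the window, whose length is at most $Rh$. The last term and the running cost contribute at most $C_Rh$. Replacing $\nu(Z_s,u_s)$ by $\nu(z_0,u_s)$ also changes the expectation by at most $C_Rh$. By (4.2),
$$
\mathbb E\Big[\int_\theta^{\theta'}F\,ds+v^n(Z_{\theta'})-v^n(Z_\theta)\Big]=\varepsilon\,\mathbb E\Big[\frac1h\int_\theta^{\theta'}D\,ds\Big]+o(\varepsilon).
$$
By (2.1) for $v^n$, the left side is at most $J^n(u)-V^n$. $\square$

Where $\lambda\ne0$, the adjoint $P$ changes sign during each period at a suitable distance from the boundary. The maximum condition therefore asks the controller to switch in time with the grid. One control cannot do this for all grids.

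**Theorem 4.3.** *Let Assumptions 2.1–2.3 hold, and let $u$ be any admissible control, independent of $n$, such that*
$$
\mathbb P\big(\tau<T,\ \lambda(Z_\tau)\ne0,\ a(Z_\tau)<A(Z_\tau)\big)>0.
$$
*Then $\limsup_{n\to\infty}\sqrt n\,\big(J^n(u)-V^n\big)>0$. This applies in particular if such a control is optimal for $J$.*

**Proof:** By Lemma 2.4, $\tau$ has no atoms in $(0,T)$. Hence the support of the law of $Z_\tau$ contains a point $z^*=(t^*,x^*)\in\Gamma$ with $\lambda(z^*)\ne0$, $a(z^*)<A(z^*)$ and $t^*/T$ irrational.

By Lemma 4.1 and continuity, we can choose a neighbourhood $\Gamma'$ of $z^*$ in $\Gamma$, open arcs $I_1,I_2\subset\mathbb R/\mathbb Z$, and numbers $c>0$ and $y_0>2\eta>0$ with the following property. For $z\in\Gamma'$ and $|y-y_0|\le2\eta$,
$$
A(z)^2-a(z)^2\ge c,\qquad P(z;\cdot,y)\ge c\ \text{ on }I_1,\qquad P(z;\cdot,y)\le-c\ \text{ on }I_2.
$$
Thus, whenever $s_i\in I_i$ and $|y_i-y_0|\le2\eta$, every $u'\in U$ satisfies
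$$
\sum_{i=1}^2D(z;s_i,y_i,u')\ge\frac c2\big(A^2-|\nu|^2\big)+\frac c2\big(|\nu|^2-a^2\big)\ge\frac{c^2}2. \tag{4.4}
$$

The multiples of $t^*/T$ are dense modulo one. Hence there are an integer $k$ and $\delta>0$ such that, for $|s-t^*|<2\delta$, every translate of $\{is/T:0\le i\le k\}$ meets both arcs. In particular, for every $n$, the phases $(n+i)s/T$, $0\le i\le k$, visit both arcs. Shrink $\delta$ and $\Gamma'$ so that $t^*+2\delta<T$ and $|t-t^*|<\delta$ on $\Gamma'$.

Write $h_n=T/n$ and $\varepsilon_n=\sqrt{h_n}$, and set
$$
\theta_n=\inf\{s:\varphi(Z_s)\le\varepsilon_ny_0\}\wedge T,\qquad B_n=\{\theta_n<T,\ \pi(Z_{\theta_n})\in\Gamma'\}.
$$
On $B_n$, let $\theta_n'$ be the minimum of $\theta_n+h_n$ and the first later time at which $|\varphi(Z)/\varepsilon_n-y_0|=\eta$. Off $B_n$, put $\theta_n'=\theta_n$. Since $\theta_n\to\tau$ on $\{\tau<T\}$, we have $\liminf\mathbb P(B_n)>0$. Bounded coefficients and Doob's inequality give $\mathbb E(\theta_n'-\theta_n)\ge c'h_n\mathbb P(B_n)$ for some $c'>0$.

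For a fixed $R$ and all large $n$, this pair is an $R$-window for each of the grids $n,\dots,n+k$. Within it, $|\varphi(Z)/\varepsilon_{n+i}-y_0|\le2\eta$. Adding the inequalities (4.3) and using (4.4), we obtain
$$
\sum_{i=0}^k\frac{J^{n+i}(u)-V^{n+i}}{\varepsilon_{n+i}}\ge\frac{c^2c'}2\,\mathbb P(B_n)-o(1).
$$
Since $k$ is fixed, the result follows. $\square$

The same sign change separates $\beta_\pm$ from the classical constant.

**Theorem 4.4.** *We have $\beta_\pm(A,A)=c_0A$. If $0<a<A$, then*
$$
0<\beta_-(a,A)<c_0a,\qquad c_0A<\beta_+(a,A)\le\sqrt{\pi/2}\,A.
$$
*Moreover, $\beta_+(a,A)\to\sqrt{\pi/2}\,A$ as $a\downarrow0$.*

**Proof:** If $a=A$, the sampled martingale is a Gaussian random walk, and its mean overshoot tends to $c_0A$ by [3, 12]. Denote the corresponding function by $w^A$.

Let $a<A$. The function $\omega=w_+-w^A$ is nonnegative and periodic in $t$. By (4.1),
$$
\omega_t+\tfrac12A^2\omega_{yy}=-\tfrac12(A^2-a^2)(\partial_{yy}w_+)^-.
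$$
Its average over a period is therefore concave in $y$, and it is nonconstant by Lemma 4.1. A nonnegative concave function on $(0,\infty)$ is nondecreasing. Hence its limit $\beta_+-c_0A$ is positive. The same argument applies to $\omega=w^a-w_-$, for which
$$
\omega_t+\tfrac12a^2\omega_{yy}=-\tfrac12(A^2-a^2)(\partial_{yy}w_-)^-,
$$
and gives $\beta_-<c_0a$.

If $\beta_-=0$, then $w_-$ has an interior zero by Lemma 3.2(c). The strong maximum principle and periodicity force $w_-\equiv0$, contrary to Lemma 4.1. The upper bound on $\beta_+$ is Lemma 3.2(b).

It remains to prove sharpness. Let $A=1$ and $0<\delta<1/2$. Define a martingale $M$ that equals $1$ on $[0,1]$ and then repeats three phases:

1. Move with unit volatility until reaching $\delta$.
2. Stay there until the next integer.
3. Move with unit volatility until reaching $2\delta$.

Each new third phase has the same positive chance of ending its first period below zero, so $N<\infty$ almost surely. Also, almost surely $M_k\ne0$ at every integer.

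The event $\{N=k\}$ requires the third phase to last throughout $[k-1,k]$. Condition on a history with $N>k-1$, with the third phase in force at time $k-1$, and with $M_{k-1}=2\delta-\eta$. Let $B$ be the event that $2\delta$ is not reached by time $k$. The reflection principle and optional stopping give
$$
\mathbb P(B)\le\eta/c_*,\qquad \mathbb E[(2\delta-M_k)1_B]=\eta.
$$
Thus, conditionally,
$$
\mathbb EM_k^-\ge\eta-2\delta\,\mathbb P(B)\ge(c_*-2\delta)\,\mathbb P(B)\ge(c_*-2\delta)\,\mathbb P(N=k).
$$
Summing over $k$ gives $\mathbb E\xi\ge c_*-2\delta$.

For $t\in[0,1)$ and an independent Brownian motion $\widetilde W$, the process
$$
1+\sqrt{1-a^2}\,(M_s-1)+a(\widetilde W_s-\widetilde W_t),\qquad s\ge t,
$$
belongs to $\mathcal M(a,1;t,1)$. As $a\to0$, its overshoot tends to $\xi$ almost surely, for any choice of $t=t(a)$. Fatou's lemma and $\beta_+\ge\min_tw_+(t,1)$ give $\liminf_{a\to0}\beta_+(a,1)\ge c_*-2\delta$. Let $\delta\to0$. $\square$

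Where the normal volatility is uncontrolled, we obtain $g=c_0|\nu|\lambda$, which is the density found in [7]. We close with an investment problem in which that formula gives the wrong answer.

**Example 4.5.** A firm has net assets $dX=u\,dW$, with $X_0=x>0$, and chooses its risk from $U=[a,A]$, where $0<a<A$. It is closed when it is found insolvent. Otherwise its owners receive $X_T^+$. Thus $\varphi(t,x)=x$, $f=\Psi=0$ and $G(x)=-x^+$.

Under continuous observation, optional stopping shows that the owners receive $x$ in expectation under every control. Hence $v=-x^+$, $\lambda=-1$ and $g=-\beta_+(a,A)$. By time change, $\mathbb P(\tau<T)$ is largest for $u\equiv A$. By Theorem 3.1, the owners' optimal expected payoff with $n$ audits is
$$
-V^n=x+2\beta_+(a,A)\,\Phi\Big(-\frac{x}{A\sqrt T}\Big)\sqrt h+O(h^{1/2+\gamma}).
$$
For the constant control $u\equiv A$, the same theorem gives this formula with $c_0A$ in place of $\beta_+$. The ratio of the two leading gains exceeds one, and as $a/A\to0$ it tends to
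$$
\frac{\sqrt{\pi/2}}{c_0}=\frac{\pi}{|\zeta(1/2)|}=2.15\ldots.
$$
Timing the risk to the audits can therefore more than double the gain from always taking the largest risk. Every control satisfies the hypothesis of Theorem 4.3, so no single control achieves the optimal expansion along all grids.

## 5 Conclusion

Under Assumptions 2.1–2.3, observing an exit time on a grid acts, to order $\sqrt h$, as the additional exit cost $\sqrt h\,g$. The function $g$ is determined by the normal derivative of the value function and by a one-dimensional control problem for the overshoot. Where $\lambda\ne0$ and the normal volatility is controlled, the grid problem has its own maximum principle near the boundary, which requires the control to follow the observation dates. We have not treated terminal costs with a jump at the boundary, controls that switch off the normal noise, or a simultaneous discretisation of the state equation.
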